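# A linear number of dual simplex pivots for assignment and minimum cost flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a feasible transshipment problem with $n$ nodes and $m$ edges. We show that the dual simplex method can reach an optimal tree in at most $m-n+1$ pivots, which is the Hirsch bound, if it starts from a tree of shortest paths to a root, with sinks attached as leaves. In particular, a feasible capacitated minimum cost flow problem can be solved from a dual feasible artificial basis with at most as many pivots as it has arcs, and this is sharp. Degeneracy is allowed, provided we choose how ties are broken. The pivots are computed backwards from an optimal solution, in strongly polynomial time; they do not come from a local rule. For dual non-degenerate problems we also prove the Hirsch bound between an arbitrary dual feasible tree and any dual feasible tree from either of two further classes. The case of two arbitrary trees is not settled.

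*dual simplex \* assignment problem \* minimum cost flow \* strongly feasible trees \* Hirsch bound*

The algorithms of Balinski [4,5], Goldfarb [12] and Akgül [1] solve the assignment problem with $O(n^2)$ pivots on dual feasible trees. This bound does not improve when the graph is sparse. It also depends on unit supplies and demands, and Akgül doubted that dual strong feasibility could be carried over to general transshipment problems. For minimum cost flows, Orlin, Plotkin and Tardos [15] later obtained $O(m^2\log n)$ dual pivots, and Armstrong and Jin [2] obtained $O(nm\log n)$.

The natural benchmark for such results is the Hirsch bound, which for the dual of a transshipment problem is $m-n+1$. For general polyhedra this bound fails [13], and so does its monotone version [16]. Balinski [3] proved it for the diameter of dual transportation polyhedra on complete bipartite graphs. Borgwardt, De Loera and Finhold [7] proved it for primal network polytopes. For dual polyhedra on arbitrary graphs, Borgwardt, Finhold and Hemmecke [8] bounded the diameter by $\min\{(n-1)m,\,n^3/6\}$. These diameter bounds do not require the objective to improve along the path.

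We prove that $m-n+1$ dual simplex pivots suffice from a *standard tree*, a class that includes the usual starting bases for assignment and minimum cost flow problems. Every pivot cuts an edge with strictly negative flow, no edge returns after leaving, and every tree has positive flow on all its forward edges. The last property is one of the two conditions defining a dual strongly feasible tree in [1], so this condition can be maintained for arbitrary supplies and demands.

The proof starts at an optimal strongly feasible tree and works backwards. It uses an observation from [8], made there for the insertion of a single edge: an edge cut next to a growing arborescence cannot come back. The main new point is that, when the process starts from a strongly feasible optimum, each of its steps is the reverse of a dual simplex pivot. Since the optimum is used in advance, our result bounds the number of pivots that are needed. Unlike [1,2,15], it does not discover the optimum by pivoting.

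## 1. Preliminaries

Let $G=(N,E)$ be a connected directed graph with $n$ nodes and $m$ edges. Parallel edges are allowed. An edge $e$ has tail $t(e)$, head $h(e)$ and real cost $w_e$. For $S\subset N$, let $\delta^+(S)$ and $\delta^-(S)$ be the sets of edges leaving and entering $S$. The transshipment problem and its dual are

$$\min\{wx: Ax=b,\ x\ge 0\}, \tag{1}$$

$$\max\{yb: y_{h(e)}-y_{t(e)}\le w_e,\ e\in E\}. \tag{2}$$

Here $(Ax)_v$ is the inflow minus the outflow at $v$, and $b(N)=0$. We fix a root $r$ and normalize $y_r=0$. The reduced cost of $e$ is $\bar w_e(y)=w_e-y_{h(e)}+y_{t(e)}$. An edge is *tight* if its reduced cost is zero.

A spanning tree $T$ determines a solution $x(T)$ of $Ax=b$ supported on $T$, and a vector $y(T)$ at which every edge of $T$ is tight. The tree is *dual feasible* if $\bar w(y(T))\ge0$. It is *optimal* if, in addition, $x(T)\ge0$. A tree edge is *reverse* if it points toward $r$, and *forward* otherwise. A tree with $x(T)\ge 0$ is *strongly feasible* if its forward edges have positive flow [6,9].

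Let $T$ be dual feasible, let $f\in T$, and let $S$ be the component of $T-f$ containing $h(f)$. Then $x_f(T)=b(S)$. For $e\in\delta^+(S)$, the dual vector of $T'=T+e-f$ is obtained, up to normalization, by lowering $y$ on $S$ by $\bar w_e$. Hence $T'$ is dual feasible exactly when

$$\bar w_e=\min\{\bar w_j: j\in\delta^+(S)\}. \tag{3}$$

In that case we call the step from $T$ to $T'$ an *exchange*, with cut edge $f$ and entering edge $e$. It is a *dual simplex pivot* if $x_f(T)<0$.

**Lemma 1.** *The reverse of an exchange is an exchange. If the cut edge had positive flow, the reverse is a dual simplex pivot.*

**Proof.** The component of $T'-e$ containing $h(e)$ is $N-S$. We have $f\in\delta^+(N-S)$, and $T=T'+f-e$ is dual feasible. Finally, $x_e(T')=b(N-S)=-x_f(T)$. □

A sequence of exchanges is *non-revisiting* if no edge enters after having been cut. Equivalently, the trees containing any given edge are consecutive. This property is preserved when the sequence is reversed.

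**Lemma 2.** *A non-revisiting sequence has at most $m-n+1$ exchanges.*

**Proof.** The cut edges are distinct, and none of them belongs to the last tree. □

Let $Z$ be the set of nodes other than $r$ that have no outgoing edge in $G$. A dual feasible tree $T^0$ is *standard* if

(i) every $v\in Z$ is a leaf of $T^0$ and has $b_v>0$;

(ii) every edge of $T^0$ whose head is outside $Z$ is reverse.

In a standard tree, every node outside $Z$ has a directed path to $r$. If $P$ is a directed path from $u$ to $r$, then every feasible $y$ satisfies $y_u\ge -w(P)$, with equality when all edges of $P$ are tight. Thus $T^0$ consists of shortest paths to $r$, with each node of $Z$ attached by an edge of least reduced cost.

**Lemma 3.** *If* (1) *is feasible and has a standard tree, then it has an optimal strongly feasible tree.*

**Proof.** Both (1) and (2) are feasible. Take optimal solutions $x$ and $y$ such that the support $F$ of $x$ is a forest. Contract the components of $(N,F)$, and give each remaining edge the length $\bar w_e(y)\ge 0$.

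A node of $Z$ has positive demand, so it receives flow from a node outside $Z$. Every component therefore contains a node outside $Z$, and hence has a directed path to the component of $r$.

Take a tree of shortest paths to that component, and let $p_v$ be the distance from the component of $v$. Together with $F$, this tree forms a spanning tree $T^*$ of $G$. Its dual vector is $y-p$, which is feasible because $p_{t(e)}\le \bar w_e(y)+p_{h(e)}$ for every edge $e$. Its flow is $x$. The edges of $T^*-F$ are reverse, so all forward edges have positive flow. □

## 2. The new algorithm

**Theorem 1.** *Let* (1) *be feasible, and let $T^0$ be a standard tree. With a suitable choice among ties in* (3)*, there is a non-revisiting sequence of at most $m-n+1$ dual simplex pivots from $T^0$ to an optimal tree. In every tree of the sequence, all forward edges have positive flow.*

We begin by adding a small $\eta>0$ to the cost of each edge outside $T^0$. There are finitely many trees, so for small enough $\eta$ every tree that is dual feasible for the new costs is also dual feasible for the old ones. Tree flows do not depend on the costs. Therefore pivots and optimal trees for the new costs are also pivots and optimal trees for the old costs. We may thus assume that

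$$\text{the only edges tight at } y^0=y(T^0) \text{ are those of } T^0. \tag{4}$$

Let $T^*$ be an optimal strongly feasible tree for these costs, and put $x^*=x(T^*)$.

For a tree $T$, let $R=R(T)$ be the set of nodes whose path to $r$ uses only reverse edges. In particular, $r\in R$. We call the components of $T-R$ *branches*. Each branch $S$ is joined to $R$ by exactly one tree edge $f(S)$, which is directed from $R$ into $S$. A branch is *finished* if it consists of a single node of $Z$.

**Algorithm B.**

$T\leftarrow T^*$
**while** $T$ has an unfinished branch $S$ **do**
  $f\leftarrow f(S)$, and choose $e\in\delta^+(S)$ by (3)
  $T\leftarrow T+e-f$
**end** {**while**}
output the trees visited, in reverse order

**Lemma 4.** *Algorithm B is well defined, and its exchanges are non-revisiting. The set $R$ never loses a node, and it contains the tail of every edge cut so far.*

**Proof.** An unfinished branch $S$ contains a node outside $Z$: either $S$ is such a node by itself, or $S$ contains the tail of a tree edge. This node has a directed path to $r$ in $T^0$. Since $r\notin S$, the set $\delta^+(S)$ is non-empty, and $e$ exists.

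An exchange leaves the tree edges inside $R$ untouched, so $R$ can only grow. The tail of $f$ is in $R$ when $f$ is cut, and it stays there. Every entering edge has its tail outside the current $R$. Hence $f$ never enters again. □

By Lemma 2, the algorithm stops after at most $m-n+1$ exchanges.

**Lemma 5.** *Algorithm B stops at $T^0$.*

**Proof.** Let $T$ be the last tree and $y=y(T)$. No node of $Z$ can belong to $R$, and every branch is finished. Therefore $R=N-Z$.

A node $u\notin Z$ has a directed tight path to $r$ both at $y$ and at $y^0$. So $y_u$ and $y^0_u$ both equal the least value that a feasible vector can take at $u$.

A node $v\in Z$ has a tight entering edge at both vectors, and all its entering edges have tails outside $Z$. Hence

$$y_v=\min\{y_{t(e)}+w_e: h(e)=v\}=y^0_v.$$

Thus $y=y^0$, and (4) gives $T=T^0$. □

The next lemma shows that the reversed sequence consists of dual simplex pivots.

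**Lemma 6.** *In every tree $T$ visited by Algorithm B, every forward edge has positive flow.*

**Proof.** Let $g$ be a forward edge of $T$, and let $X$ be the component of $T-g$ containing $h(g)$. The tree path from any node of $X$ to $r$ uses $g$, so $X\cap R=\emptyset$.

We claim that no edge of $T^*$ leaves $X$. The only edge of $T$ between $X$ and $N-X$ is $g$, which enters $X$. This proves the claim for edges of $T^*\cap T$. An edge of $T^*-T$ has been cut earlier, so by Lemma 4 its tail lies in $R$, and hence outside $X$.

Since $x^*$ is supported on $T^*$, the claim gives

$$x_g(T)=b(X)=\sum_{j\in T^*\cap\,\delta^-(X)}x^*_j. \tag{5}$$

All terms of this sum are non-negative.

Now follow the path of $T^*$ from a node of $X$ to $r$, and let $j$ be its first edge that has an end outside $X$. By the claim, $j$ is directed into $X$. It therefore points away from $r$ in $T^*$. Strong feasibility gives $x^*_j>0$, so the sum in (5) is positive. □

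**Proof of Theorem 1.** By Lemmas 2, 4 and 5, Algorithm B goes from $T^*$ to $T^0$ in at most $m-n+1$ non-revisiting exchanges. Each cut edge is forward, and so has positive flow by Lemma 6. By Lemma 1, the reversed sequence consists of dual simplex pivots. The last assertion of the theorem is Lemma 6. □

Notice that Algorithm B never looks at $b$. Once $T^*$ is fixed, the same pivots serve for every right-hand side for which $T^*$ is strongly feasible.

We now apply the theorem to the assignment problem. Let the sources be $U$ and the sinks be $V$, with $|U|\ge|V|$. As in [1], add a dummy sink $r$ with demand $|U|-|V|$, and an edge $(u,r)$ of cost zero for each $u\in U$. The *initial tree* consists of these edges and a cheapest edge into each sink of $V$.

**Corollary 1.** *A feasible, possibly rectangular, assignment problem with $q$ edges can be solved from the initial tree in at most $q-|V|$ dual simplex pivots, with ties suitably broken.*

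**Proof.** Here $Z=V$, and the initial tree is standard. The enlarged graph has $q+|U|$ edges and $|U|+|V|+1$ nodes. □

On graphs of bounded average degree this bound is linear in the number of nodes. On complete bipartite graphs the bounds of [1,5] remain smaller.

Next consider a minimum cost flow problem with $p$ nodes and $q$ arcs, costs $c_a$, and capacities $0<u_a\le\infty$. Let $\pi$ be any vector with $\pi_j-\pi_i\le c_a$ for every uncapacitated arc $a=(i,j)$. If all capacities are finite, $\pi$ is arbitrary.

We put the problem in the form (1) in the usual way. Replace each capacitated arc $a=(i,j)$ by a new node $z_a$ of demand $u_a$, an edge $(i,z_a)$ of cost $c_a$, and an edge $(j,z_a)$ of cost zero, and decrease $b_j$ by $u_a$. The two edges carry $x_a$ and its slack $u_a-x_a$.

Add a root $r$ with $b_r=0$, and an artificial edge $(i,r)$ of cost $-\pi_i$ for each original node $i$. Since $r$ has no outgoing edge, every feasible flow vanishes on the artificial edges. The *artificial basis* consists of these edges and, for each capacitated arc, an edge into $z_a$ attaining $\min\{\pi_i+c_a,\pi_j\}$. In other words, each arc is placed at the bound indicated by its reduced cost.

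**Corollary 2.** *A feasible minimum cost flow problem with $q$ arcs can be solved from the artificial basis in at most $q$ dual simplex pivots, with ties suitably broken. The count includes pivots on capacity slacks, and the bound is sharp for every $q$.*

**Proof.** The set $Z$ consists of the nodes $z_a$, and the artificial basis is a standard tree. If $k$ arcs are capacitated, the new graph has $p+q+k$ edges and $p+k+1$ nodes. Theorem 1 gives the bound $q$.

For sharpness, send $q$ units from $i$ to $j$ over $q$ parallel arcs of unit capacity and positive cost, and take $\pi=0$. None of the $q$ edges $(i,z_a)$ is in the artificial basis, and all of them belong to every optimal tree. □

## 3. Other trees

In this section we assume *dual non-degeneracy*: the edges tight at any feasible $y$ form a forest. A dual feasible tree $T$ is then exactly the set of edges tight at $y(T)$. Exchanges correspond to the bounded edges of the polyhedron (2).

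A node is a *hub* of a tree if its tree path to every other node is a directed path, in one direction or the other. A *tree source* is a node with no entering tree edge, and a *tree sink* is a node with no leaving tree edge.

**Theorem 2.** *Let* (2) *be dual non-degenerate, and let $T$ and $T'$ be dual feasible trees. There is a non-revisiting sequence of at most $m-n+1$ exchanges between them in each of the following cases:*

(a) *$T'$ has a hub;*

(b) *$G$ is strongly connected, and $T'$ has at most two tree sources or at most two tree sinks.*

*In case* (a)*, if $x(T)$ is positive on every edge of $T$, the exchanges from $T'$ to $T$ can be taken to be dual simplex pivots.*

**Proof.** Put $y'=y(T')$. For the current dual vector $y$, put $z=y-y'$. Every edge satisfies

$$\bar w_e(y)-\bar w_e(y')=z_{t(e)}-z_{h(e)}. \tag{6}$$

Hence $z$ does not increase along an edge of $T'$, and it does not decrease along an edge of the current tree. In both cases we move from $T$ toward $T'$.

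(a) Take the hub as the root $r$. Let $N^+$ be the set of other nodes reached from $r$ in $T'$, and let $N^-$ be the set of other nodes that reach $r$ in $T'$. By (6), we always have $z\le0$ on $N^+$ and $z\ge0$ on $N^-$.

Let $O=\{v:z_v=0\}$. If $v\in O$, then the path of $T'$ between $v$ and $r$ lies in $O$. Its edges are tight by (6), so they belong to the current tree. Thus $O$ is connected in that tree.

Suppose that $O\ne N$. Delete from the current tree each edge whose ends have different signs of $z$, counting zero as a third sign. The deleted edges join the resulting pieces in a tree, and $O$ is one of the pieces. Choose a leaf piece $K\neq O$, and let $f$ be the edge joining it to the rest.

- If $z<0$ on $K$, then $f$ leaves $K$, and $K\subseteq N^+$. Cut $f$, which raises $y$ on $K$. An entering edge exists because $r$ reaches $K$.
- If $z>0$ on $K$, then $f$ enters $K$, and $K\subseteq N^-$. Cut $f$, which lowers $y$ on $K$. An entering edge exists because $K$ reaches $r$.

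Repeat this step while $O\ne N$. Values on $N^+$ never fall, values on $N^-$ never rise, and a node that has joined $O$ never moves again. Every cut edge has its tail in $N^+\cup O$ and its head in $N^-\cup O$. Its reduced cost is positive after the exchange and never decreases afterwards. The sequence is therefore non-revisiting. It ends with $O=N$, that is, at $T'$.

Now suppose that $x(T)$ is positive on $T$. For every $y$,

$$yb=w\,x(T)-\sum_{e\in T}x_e(T)\,\bar w_e(y).$$

No edge of $T$ ever has its reduced cost decreased, since it is either still tight or has already been cut. In each exchange some edge of $T$ joins $K$ to $N-K$. The reduced cost of this edge changes, and so it increases. Hence $yb$ strictly decreases at every step, which means that each cut edge has positive flow. Lemma 1 completes case (a).

(b) Reversing all edges and negating $y$ interchanges tree sources and tree sinks. A tree with only one tree source has that node as a hub. We may therefore assume that $T'$ has exactly two tree sources, $r$ and $c$, and take $r$ as the root. The sequence has two parts.

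*First part.* Let $Q$ be the set of nodes $v$ such that every edge on the current tree path from $r$ to $v$ is forward or belongs to $T'$. If $Q\ne N$, some tree edge $f\notin T'$ is directed from $N-Q$ into $Q$. Cut it. This raises $y$ on a subtree disjoint from $Q$, and an entering edge exists by strong connectivity.

Repeat this step while $Q\neq N$. The set $Q$ never shrinks. Cut edges have their heads in $Q$, whereas entering edges have their heads outside the current $Q$. So no cut edge returns, and we reach a tree $T''$ with $Q=N$. No edge of $T'$ has been cut on the way.

*Second part.* Fix $z=y(T'')-y'$. By (6), $z$ has equal values at the two ends of any edge of $T'\cap T''$. Since $Q=N$, it follows that $z$ is non-decreasing along every path of $T''$ that starts at $r$. In particular, $z\ge0$. Define

$$y^\theta_v=y'_v+\min\{z_v,\theta\},\qquad 0\le\theta\le\max_v z_v.$$

This is the tropical segment [10] between $y'$ and $y(T'')$. For every edge,

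$$\bar w_e(y^\theta)=\bar w_e(y')+\min\{z_{t(e)},\theta\}-\min\{z_{h(e)},\theta\}. \tag{7}$$

This function of $\theta$ is monotone, and it is non-negative at both ends of the range. So every $y^\theta$ is feasible.

Let $0<\theta\le\max_v z_v$. The set $\{v:z_v\le\theta\}$ is connected by edges of $T''$, and these edges are tight at $y^\theta$.

Every node is reached in $T'$ by a directed path from $r$ or from $c$, and $z$ does not increase along this path. If $z_v\ge\theta$, the whole path to $v$ lies in $\{v:z_v\ge\theta\}$, so it must start at $c$. Thus $\{v:z_v\ge\theta\}$ is connected by edges of $T'$. These edges are also tight at $y^\theta$, by (7).

When $\theta$ is a value of $z$, the two sets overlap, so $y^\theta$ is the dual vector of a tree. For $\theta$ strictly between two consecutive values of $z$, the two sets form a fixed partition of $N$. The edges spanning its two parts are tight throughout that interval, including its ends. The trees at consecutive values of $z$ are therefore distinct and share $n-2$ edges, so they differ by one exchange. Letting $\theta$ decrease to zero gives a sequence of exchanges from $T''$ to $T'$.

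By the monotonicity of (7), an edge that enters in the second part stays until the end. It therefore belongs to $T'$, and so it was not cut in the first part. For the same reason, an edge cut in the second part never returns. The whole sequence is non-revisiting, and Lemma 2 gives its length. □

For example, suppose that an optimal tree has positive flow on all its edges. Then each of its tree sources is a supply node. If $G$ is strongly connected and there are at most two supply nodes, case (b) puts this tree within the Hirsch bound of every dual feasible tree. We do not claim that the exchanges in case (b) improve the objective.

## 4. Implementation and time complexity

The perturbation in Section 2 can be carried out symbolically. Store each cost as a pair consisting of $w_e$ and the coefficient of $\eta$, and compare pairs lexicographically.

**Theorem 3.** *Given the tree $T^*$ of Section 2, the pivots of Theorem 1 can be listed in $O(nm+n^2\log n)$ time.*

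**Proof.** We order the exchanges of Algorithm B so that the lowered sets are nested, and then use the technique of [1,12].

A *stage* begins with any unfinished branch $S$. If the entering edge $e$ has its head in $R$, then $t(e)$ joins $R$, and the stage ends. Otherwise $h(e)$ lies in another branch $S'$. Then $S\cup S'$ is an unfinished branch, joined to $R$ by $f(S')$, and the stage continues with this branch. Every stage enlarges $R$, so there are fewer than $n$ stages.

At the start of a stage, compute $R$, the branches and the reduced costs. Let $\sigma$ be the sum of the minima (3) found so far in the stage. When a node $u$ joins $S$, give each edge $e$ from $u$ to $N-S$ the key $\bar w_e+\sigma$, where $\bar w_e$ is its reduced cost at the start of the stage. As long as $h(e)\notin S$, the current reduced cost of $e$ is its key minus the current $\sigma$.

For $R$ and for each branch outside $S$, keep an entering edge of least key in a Fibonacci heap [11]. Each exchange requires one deletion of a minimum, and each edge is scanned at most once in a stage. The tree and its dual vector are rebuilt at the end of the stage in $O(n)$ time. A stage thus takes $O(m+n\log n)$ time. □

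To find $T^*$, solve the perturbed problem with an algorithm that only adds, subtracts and compares costs. Then cancel cycles in the support of the flow, and perform the shortest path computation of Lemma 3. With Orlin's algorithm [14], the whole construction is strongly polynomial. For the assignment problem one can use the algorithm of [1], and the total time is $O(nm+n^2\log n)$.

## 5. Conclusion and remarks

From a standard tree, the dual network simplex method never needs more pivots than the Hirsch bound. This holds for all costs and all feasible supplies and demands that admit such a tree. For capacitated problems the exact worst case from the artificial basis is one pivot per arc. Strong feasibility enters only through Lemma 6, where it guarantees that every cut edge of the final sequence has strictly negative flow, even in a problem as degenerate as the assignment problem.

Two questions are left open. The first is whether the Hirsch bound, or its monotone version, holds between arbitrary dual feasible trees. The proof of Theorem 2(b) does not extend directly to three tree sources, because the set $\{v:z_v\ge\theta\}$ may then be disconnected. The second is whether $O(m)$ pivots can be achieved by a rule that, like those of [1,5], chooses its cut edges without knowing an optimal solution.
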